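# On Bottlenecks in Distributed Exact All-Pairs Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact weighted all-pairs shortest paths (APSP) takes $\tilde\Theta(n)$ rounds of the CONGEST model on worst-case networks. We study the networks on which it is easier. Consider a network with $n$ nodes, $m$ edges, minimum degree $\delta$ and vertex connectivity $\kappa$. Let $\Lambda$ be the size of its smallest cut with at least $\delta/2$ nodes on each side. For undirected graphs with polynomially bounded positive integer weights, we prove the following.

- A randomized algorithm solves exact APSP on every network in $\big(m/\Lambda+m/\delta^2+(n^2m)^{1/3}/\delta\big)\cdot n^{o(1)}$ rounds. On regular networks this is $(m/\Lambda+n/\delta^{2/3})\cdot n^{o(1)}$.
- Every network requires $\Omega\big(\kappa n/(\Lambda\log^3 n)\big)$ rounds, even if its topology is known.
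- Suppose that $\kappa$ is within a factor $n^{o(1)}$ of the average degree, as in all vertex-transitive networks. Then exact APSP takes $n^{1-\Omega(1)}$ rounds if and only if $\Lambda\ge\delta\cdot n^{\Omega(1)}$. If also $\Lambda\le\delta^{5/3}$, our algorithm is universally optimal up to a factor $n^{o(1)}$.
- On networks with mixing time $\tau_{\rm mix}$, a randomized algorithm solves exact APSP in $(n/\delta+n^{5/3}/m^{2/3})\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds. This is sublinear on expanders of minimum degree $n^{\varepsilon}$ for every constant $\varepsilon>0$. The earlier bound for regular expanders required degree above $n^{1/3}$.

## 1 Introduction

This paper asks which networks admit a sublinear algorithm for exact APSP. We work in the CONGEST model, where each edge carries one $O(\log n)$-bit message per round in each direction, and every node must learn its distance to every other node.

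The worst case is settled up to logarithmic factors: $\tilde O(n)$ rounds suffice [BN19], and $\Omega(n)$ rounds are necessary [Nan14, CKP17]. Censor-Hillel, Leitersdorf and Polosukhin [CLP21] showed that the worst case can be misleading. They computed a $(3+\varepsilon)$-approximation in $(n^{1/2}+n/\delta)\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds. They also raised the question of which network parameters govern APSP, and suggested $n$, $\delta$ and $\tau_{\rm mix}$.

Chandra, Chang, Dory, Ghaffari and Leitersdorf [CCDGL24] then obtained sublinear approximations from large edge connectivity alone. They pointed out that this cannot extend to exact distances, since some networks of edge connectivity $\Omega(n)$ need $\tilde\Omega(n)$ rounds [FHW12].

We show that exact APSP is sublinear on many networks, including sparse ones and ones that mix slowly. The parameter we use ignores cuts with a very small side. Write $\partial S$ for the set of edges leaving $S$, and define the **bottleneck** of $G=(V,E)$ as

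$$\Lambda=\min\big\{|\partial S| \;:\; |S|\ge\delta/2,\ |V\setminus S|\ge\delta/2\big\}.$$

Edge connectivity never exceeds $\delta$, whereas in a regular graph $\Lambda$ can be of order $\delta^2$. Throughout, graphs are undirected and weights are positive integers bounded by a polynomial in $n$.

**Theorem 1.1 (Exact APSP in CONGEST).** *There is a CONGEST algorithm that, on every network and without knowing $\Lambda$, solves exact APSP w.h.p. in*

$$\left(\frac m\Lambda+\frac m{\delta^2}+\frac{(n^2m)^{1/3}}{\delta}\right)\cdot n^{o(1)}\quad\text{rounds.}$$

The bound is $n^{1-\Omega(1)}$ whenever both $\Lambda$ and $\delta^2$ exceed the average degree by a polynomial factor. The exact weighted diameter and radius follow within the same time.

### 1.1 Our Contributions

#### 1.1.1 A Lower Bound for Every Network

Let $\mathrm{OPT}(G)$ be the least number of rounds in which an algorithm designed for $G$ solves exact APSP, with probability at least $2/3$, for all weights in $\{1,\dots,n^3\}$. Such an algorithm knows the topology but not the weights.

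**Theorem 1.2 (Universal Lower Bound).** *Every network satisfies*

$$\mathrm{OPT}(G)=\Omega\!\left(\frac{\kappa n}{\Lambda\log^3n}+\frac{n}{\delta\log n}\right).$$

*If $\kappa\ge C\log^2n$ for a sufficiently large constant $C$, then the first term is also a lower bound for $(3-\varepsilon)$-approximate APSP, for every constant $\varepsilon>0$.*

Call a family of networks **robust** if its members satisfy $m/n\le\kappa\cdot n^{o(1)}$. Connected vertex-transitive graphs, and so connected Cayley graphs, form a robust family, because they have $\kappa\ge2\delta/3$ [GR01, Theorem 3.4.2].

**Theorem 1.3 (Characterization on Robust Networks).** *On a robust family, let $T(G)$ be the round complexity of the algorithm of Theorem 1.1. Then*

$$\frac m\Lambda\cdot n^{-o(1)}\le\mathrm{OPT}(G)\le T(G)\le\left(\frac m\Lambda+\frac n{\delta^{2/3}}\right)\cdot n^{o(1)}.$$

*In particular:*

1. *Exact APSP can be solved on the family in $n^{1-\Omega(1)}$ rounds if and only if $\Lambda\ge\delta\cdot n^{\Omega(1)}$.*
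2. *If $\Lambda=O(\delta^{5/3})$, then $\mathrm{OPT}(G)=(m/\Lambda)\cdot n^{\pm o(1)}$, and the algorithm is optimal on $G$ up to a factor $n^{o(1)}$.*

For an example, arrange cliques of size $k$ in a ring and join consecutive cliques by $\rho\le k^{2/3}$ cyclically shifted perfect matchings. Section 5 shows that exact APSP on this network has complexity $n^{1\pm o(1)}/\rho$. Every exponent in $[1/3,1]$ occurs in this way. For $k=\sqrt n$ the mixing time is $\Omega(n)$, so bounds that depend on it say nothing here.

#### 1.1.2 Networks with Low Mixing Time

When the network mixes quickly, nodes of high degree can do the work of nodes of low degree.

**Theorem 1.4 (Exact APSP with Low Mixing Time).** *There is a CONGEST algorithm that solves exact APSP w.h.p. in $(n/\delta+n^{5/3}/m^{2/3})\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds.*

To our knowledge, the only earlier sublinear bound for exact weighted APSP on such networks comes from simulating the $\tilde O(n^{1/3})$-round Congested Clique algorithm of [CKKLPS15] by the method of [CLP21]. That gives $n^{7/3}/m$ in place of $n^{5/3}/m^{2/3}$. It is larger by a factor $(n^2/m)^{1/3}$, and it is sublinear only for $m\gg n^{4/3}$.

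If the average degree is at least $\delta^{3/2}$, Theorem 1.4 matches the $\Omega(n/(\delta\log n))$ lower bound up to a factor $\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$. In this range it is as fast as the $(3+\varepsilon)$-approximation of [CLP21].

#### 1.1.3 Techniques

Relaxing every edge for every source takes $mn$ messages, which fill the network for $n$ rounds. However, a node that has downloaded an edge can relax it without communication. We cut the adjacency matrix into $a\times a$ tiles, and each node downloads one. A team of $a^2$ nodes holding different tiles then computes exact distances from one source with $\tilde O(na)$ messages and $\tilde O(n/a^2)$ rounds. The tiles do not depend on the source, so they are downloaded once. The two costs balance at $a^3\approx m/n$.

Following the approach of [CLP21], we express this algorithm in an auxiliary model and then simulate the model. On a general network the simulation faces two difficulties. The tiles must spread at a rate that can far exceed the minimum degree, so a packing of spanning trees is too slow. Also, every source needs a team with low internal latency, although the network need not be an expander. We resolve both with short random walks that lead from poorly placed nodes into local expanders without creating congestion.

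**Roadmap.** Section 2 collects definitions and known tools. Section 3 defines the auxiliary model and solves APSP in it. Section 4 gives the two CONGEST simulations, and Section 5 proves the lower bound and the characterization. Section 6 discusses what remains open.

### 1.2 Additional Related Work

**CONGEST.** The approximations of [CCDGL24] take $\tilde O(n/\lambda)$ rounds for edge connectivity $\lambda$, and their stretch on weighted graphs is $O(\log n/\log\log n)$. Their broadcast algorithm splits the edges into random connected classes, as does [CGK14], building on [Kar99]. We apply this idea to a virtual graph. Universally optimal algorithms are known for minimum spanning tree and related problems with known topology [HWZ21], and for broadcast [EGP26]. We know of no earlier result of this kind for exact APSP in the sublinear regime. Cuts with a lower bound on both sides are studied in graph theory under the name extraconnectivity [FF96].

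**Parallel algorithms and the Congested Clique.** Our single-source routine is a version of radius stepping [BGST16], which builds on [SS99]. We include its analysis in the form we need. Two-dimensional edge partitions are standard in parallel breadth-first search [BM11], and [SBVH17] replicates them across sources. The $n^{1/3}$ bound of [CKKLPS15] uses the corresponding partition of a dense matrix product. We compute lists of nearest nodes by the doubling method of [CDKL19].

## 2 Preliminaries

The network $G=(V,E)$ is simple and connected, $V=[n]$, and $n$ is sufficiently large. Each edge has a weight $w(e)\in\{1,\dots,W\}$ known to its endpoints, where $W=\mathrm{poly}(n)$. We write $d(u,v)$ for weighted distance. An $\alpha$-approximation of it lies in $[d(u,v),\alpha\, d(u,v)]$. A *word* has $O(\log n)$ bits, and local computation is free.

The hop diameter is $O(n/\delta)$, so all nodes can learn $n$, $m$ and $\delta$ in that many rounds. We use the Chernoff bound in this form: a sum of independent variables in $[0,M]$ with mean $\mu$ is $O(\mu+M\log n)$ w.h.p.

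**Claim 2.1 (Expander Tools [CS20, Theorems 1.1 and 1.2]).** *The following can be done deterministically.*

1. *In $n^{o(1)}$ rounds, remove at most half of the edges of a graph so that every remaining nontrivial component has conductance $n^{-o(1)}$.*
2. *In a graph of conductance $n^{-o(1)}$, deliver any set of messages in $L\cdot n^{o(1)}$ rounds, provided that each node $v$ is the source and the destination of at most $L\deg(v)$ of them, where $L\ge1$.*

**Claim 2.2 (Routing by Mixing Time [GKS17, GL18, CPZ19]).** *Suppose that $\lfloor\log\deg(v)\rfloor$ can be computed from the identifier of $v$. If each node $v$ is the source and the destination of at most $L\deg(v)$ messages, where $L\ge1$, then all of them can be delivered w.h.p. in $L\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds.*

**Claim 2.3 (Counting Cuts [Kar99]).** *For every integer $\alpha\ge1$, a connected weighted graph on at most $n$ vertices has at most $n^{2\alpha}$ cuts whose weight is at most $\alpha$ times the minimum.*

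**Claim 2.4 (Dominating Sets [CGGHK17]).** *A $\kappa$-vertex-connected graph has $\Omega(\kappa/\log^2n)$ disjoint connected dominating sets.*

**Processors.** Let $X$ be a connected subgraph of $G$ and let $P$ be a set of its nodes. We let each $v\in P$ host $p(v)=2^{\lfloor\log\deg_G(v)\rfloor}$ *processors*. We renumber the nodes of $X$ so that those of $P$ come first, in order of $p(v)$, and we announce how many have each value of $p$. This takes $O(\mathrm{diam}(X)+\log n)$ rounds by counting on a BFS tree [CPZ19]. The processors are then numbered consecutively, and every node of $X$ can compute the host of every processor. In a *$z$-exchange*, each processor sends and receives $O(z)$ words.

**Lemma 2.5 (Join).** *Suppose that each processor holds at most $z\le\mathrm{poly}(n)$ one-word items. Each item has a key, and at most one item per key is marked. Then $O(\log^2n)$ $z$-exchanges suffice for the following.*

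1. *Each item learns the marked item with its key, or that there is none.*
2. *The items sharing the key of a marked item form a binary tree of depth $O(\log n)$ rooted at it, and each learns where its tree neighbors are held.*

*Proof.* Pad every processor to $z$ items and tag each item with its position. Sort by key, with marked items first. For this, use Batcher's network with each comparator replaced by merging and splitting two blocks [Knu98, Section 5.3.4]. By pointer doubling, every item learns the last marked item at or before it and the rank of that item. This gives the first part. For the second, the $y$-th item with a given key, for $y\ge2$, exchanges tags with the $\lfloor y/2\rfloor$-th, which becomes its parent. Sorting by tag returns all items to their positions. ∎

## 3 The Rook Model

The auxiliary model separates the shortest-path computation from the topology of the network. It has an integer parameter $a\ge1$ with $a^3\le2m/n$. We write $g=a^2$. Since $a^3\le n$, we have

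$$n\le 2m/g\qquad\text{and}\qquad g^2\le 2m/g.\tag{1}$$

### 3.1 Lookups and Plays

The *rook graph* $R_a$ has the *cells* $[a]\times[a]$ as vertices. Two cells are adjacent if they share a row or a column.

**Definition 1 (Rook Model).** Every node $v\in V$ knows its incident edges and has a *color*, which is a cell chosen by the environment. An algorithm performs a number of lookups, followed by one play.

- **Lookup.** Each node $v$ writes at most $\deg(v)+a^3$ one-word records, whose keys are distinct across all nodes. Each node then names at most $m/g$ keys, and receives the records with those keys.
- **Play of length $t$.** The algorithm specifies a deterministic $t$-round CONGEST algorithm $\mathcal A$ on $R_a$, with $O(\log n)$-bit messages, in which each cell outputs at most $t$ words. For each cell $c$, all nodes of color $c$ must know the same string $\sigma_c$. For every $s\in V$, the algorithm $\mathcal A$ is run with input $(s,\sigma_c)$ at each cell $c$, and node $s$ receives the outputs of all cells.

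A node can read $km/g$ records in $\lceil 2k\rceil$ lookups, if the same table is written each time.

### 3.2 Exact Distance Computations

Order the nodes $x$ lexicographically by $(d(v,x),x)$. Let $B(v)$ be the first $g$ nodes in this order, and let $r(v)$ be their largest distance from $v$. Every $x$ with $d(v,x)<r(v)$ belongs to $B(v)$.

**Lemma 3.1 (Nearest Nodes).** *With $O(\log n)$ lookups, every $v$ learns $B(v)$ and its distances to the nodes of $B(v)$.*

*Proof.* Node $v$ computes lists $B_k(v)$ of pairs (value, node). The candidates for $B_0(v)$ are $(0,v)$ and the pairs $(w(v,u),u)$ for neighbors $u$. The candidates for $B_{k+1}(v)$ are the pairs $(\alpha+\beta,x)$ with $(\alpha,u)\in B_k(v)$ and $(\beta,x)\in B_k(u)$. In both cases $v$ keeps the smallest value for each node, and then the $g$ smallest pairs. An iteration writes $g$ and reads $g^2$ records per node, so by (1) it takes $O(1)$ lookups.

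Every value is the length of a walk. Hence, if $x\in B(v)$ is a candidate with value $d(v,x)$, fewer than $g$ nodes precede it, and it is kept. We claim that this happens in $B_k(v)$ whenever some shortest path from $v$ to $x$ has at most $2^k$ edges.

This is clear for $k=0$. For the inductive step, let $u$ be a midpoint of the path. Then $u\in B(v)$, since $u=x$ or $d(v,u)<d(v,x)$. Also $x\in B(u)$, since any node that precedes $x$ in the order of $u$ precedes it in the order of $v$. The induction hypothesis applied to both halves gives the claim. After $\lceil\log n\rceil$ iterations the lists are correct. ∎

**Theorem 3.2 (APSP in the Rook Model).** *Exact APSP can be solved w.h.p. with $\tilde O(1)$ lookups and a play of length $\tilde O(n/g)$.*

*Proof.* Apply Lemma 3.1. Let $G'$ be the directed graph that has both orientations of every edge of $G$, together with an arc $(v,x)$ of weight $d(v,x)$ for each $x\in B(v)\setminus\{v\}$. Of two parallel arcs we keep the lighter one. Then $G'$ has the same distances as $G$, and at most $2m+ng\le4m$ arcs. Denote its weights by $w'$.

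**Step: Distributing the Tiles.** Each node $x$ draws $\mathrm{row}(x),\mathrm{col}(x)\in[a]$ uniformly and independently. The *owner* of $x$ is the cell $(\mathrm{row}(x),\mathrm{col}(x))$. The *tile* of a cell $(i,j)$ consists of the arcs $(u,x)$ with $\mathrm{row}(u)=i$ and $\mathrm{col}(x)=j$.

All in-degrees and out-degrees are at most $n$. So, w.h.p., $O(m/a+n\log n)$ arcs have their tail in any given row. Given the rows, a second Chernoff bound shows that w.h.p. every tile has $O(m/g+n\log n)=\tilde O(m/g)$ arcs.

First, all nodes read $\mathrm{row}(x)$, $\mathrm{col}(x)$ and $r(x)$ for all $x$. Next, each $u$ writes, for every $j$, the number of its outgoing arcs whose heads are in column $j$. Finally, it writes the $k$-th such arc under the key $(u,j,k)$. A node of color $(i,j)$ reads the counts and then the arcs of its tile. By (1), all this takes $\tilde O(1)$ lookups. The string $\sigma_c$ consists of the tile of $c$ and all rows, columns and radii.

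**Step: Defining the Stages.** Fix a source $s$ and write $d(x)=d(s,x)$. We define thresholds $0=\theta_0<\theta_1<\cdots$ and sets $F_k=\{x:d(x)\le\theta_k\}$ of *settled* nodes. As long as $F_{k-1}\ne V$, put

$$\mathrm{tent}_k(x)=\min_{u\in F_{k-1}}\big(d(u)+w'(u,x)\big),\qquad \theta_k=\min_{x\notin F_{k-1}}\big(\mathrm{tent}_k(x)+r(x)\big),$$

where a missing arc has infinite weight. For $x\notin F_{k-1}$ we have $\mathrm{tent}_k(x)\ge d(x)>\theta_{k-1}$, so the thresholds increase. Let $D_k=F_k\setminus F_{k-1}$. These sets do not depend on the random rows and columns.

We claim that every $x\in D_k$ has a shortest path from $s$ in $G'$ that leaves $F_{k-1}$ and then visits at most three nodes, all in $D_k$. Take a shortest path to $x$ in $G$, and let $v$ be its first node outside $F_{k-1}$. Then $\mathrm{tent}_k(v)=d(v)$. If $x\ne v$, let $y$ be the node just before $x$. Weights are positive, so

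$$d(v,y)=d(y)-d(v)<\theta_k-\mathrm{tent}_k(v)\le r(v).$$

Thus $y\in B(v)$, and the path can go from $v$ directly to $y$ and then to $x$.

**Step: Counting the Stages.** Let $v_k$ attain the minimum that defines $\theta_k$, and let $\Delta_k=\theta_k-\theta_{k-1}\ge1$. We have $d(v_k)>\theta_{k-1}$ and $r(v_k)<\Delta_k$. Since $G$ is undirected, every $x\in B(v_k)$ satisfies

$$\theta_{k-1}-\Delta_k<d(x)\le\theta_k .$$

Consider stages $p+1,\dots,p+J$. If one of them has $\Delta_k\le\theta_{k-1}-\theta_p$, then $B(v_k)\subseteq F_k\setminus F_p$, so these stages settle at least $g$ nodes. Otherwise $\theta_k-\theta_p$ at least doubles in each stage, and $\theta_{p+J}\ge2^{J-1}$. All thresholds are at most $3nW$, so the second case is impossible for a suitable $J=O(\log n)$. There are therefore $O((n/g)\log n)$ stages.

**Step: Running a Stage on $R_a$.** An owner *announces* a value for its node by sending it to all cells in its row and column. Initially $s$ is announced with value $0$ and marked as settled.

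For each $x$ in its column, a cell $c$ keeps a label $\mathrm{lab}_c(x)$. It is the minimum of $\alpha+w'(u,x)$ over the arcs $(u,x)$ in the tile of $c$ and the values $\alpha$ announced for $u$. The cell hears these announcements because it shares a row with the owner of $u$.

We maintain that, at the start of stage $k$, exactly the nodes of $F_{k-1}$ have been announced, each with its distance as the smallest value. Then $\mathrm{tent}_k(x)$ is the minimum label of $x$ in its column, and every cell knows which nodes of its column are settled. The cells can thus compute $\theta_k$ as a global minimum in two rounds. They then repeat the following three times.

1. For each $x\notin F_{k-1}$ with $\mathrm{lab}_c(x)\le\theta_k$, cell $c$ reports this label to the owner of $x$.
2. For each such $x$, the owner announces the smallest value reported so far.

Labels are lengths of walks from $s$, so only nodes of $D_k$ are reported. On the path given by the claim above, the $i$-th node outside $F_{k-1}$ is announced with its exact distance by repetition $i$. Hence the invariant is restored.

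Every report or announcement concerns a node of $D_k$ and uses a link at the owner of that node. W.h.p., for all $s$ and $k$, each cell owns $O(|D_k|/g+\log n)$ nodes of $D_k$, and this also bounds the load on each link. Since $R_a$ has diameter at most two, the cells can test after each round whether any message is still waiting, at constant overhead.

Summing over the stages gives $O((n/g)\log^2n)$ rounds. At the end, each cell outputs the distances of the $O(n/g+\log n)$ nodes that it owns. ∎

## 4 Fast Exact APSP in the CONGEST Model

We first simulate the rook model on networks with low mixing time (Section 4.1). Sections 4.2 to 4.4 treat general networks.

### 4.1 Simulation with Low Mixing Time

As in [CLP21], nodes of low degree hand their input to nodes of high degree.

*Proof of Theorem 1.4.* Let $a=\lfloor(2m/n)^{1/3}\rfloor$ and $\mu=m/(2n)$, so that $a^3\le4\mu$. Set up processors with $X=G$ and $P=V$. This is within the time bound, as the diameter is $O(\tau_{\rm mix})$. By Claim 2.2, a $z$-exchange takes $z\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds.

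**Simulators.** Give each node $u$ exactly $\lfloor p(u)/\mu\rfloor$ *seats*. Since $\sum_up(u)>m$, there are at least $m/\mu-n=n$ seats, and all nodes can number them consistently. A node $v$ with $p(v)\ge\mu$ simulates itself. Any other node $v$ sends its edges to the holder of the seat that has its new number, and that holder simulates it.

The nodes $v$ simulated by $u$ satisfy $\sum_v(\deg(v)+\mu)=O(p(u))$. Therefore one $z$-exchange lets every simulated node $v$ send and receive $z(\deg(v)+\mu)$ words.

**Lookups.** Each node has $O(\deg(v)+\mu)$ records and at most $m/g=2\mu n/g$ queries. This amounts to $O(n/g)$ items per processor. Lemma 2.5, with the records marked, answers all queries.

**The Play.** Color the nodes by their new numbers modulo $g$. Form $\lfloor n/g\rfloor$ blocks of $g$ consecutive nodes, so that each block has every color once. Assign at most $2g$ sources to each block, and let each source send its identifier to the members of its block.

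Each simulated node runs at most $2g$ cells. In one round of $\mathcal A$ it sends and receives at most $2g\cdot2a=O(\mu)$ words, so a round of all executions is a $1$-exchange. At the end, each simulated node sends at most $2gt$ output words and each actual node receives at most $gt$. This is an $O(t+gt/\delta)$-exchange.

By Theorem 3.2, the total is $(n/g+n/\delta)\cdot\tau_{\rm mix}\cdot2^{O(\sqrt{\log n})}$ rounds, and $n/g=O(n^{5/3}/m^{2/3})$. ∎

### 4.2 Local Expanders and Draining Walks

Until the proof of Theorem 1.1, we assume that

$$\delta\ge g\log^3n.\tag{2}$$

Apply Claim 2.1(1) to $G$, then to the removed edges, and so on. After at most $\ell=\lceil2\log n\rceil$ repetitions, $E$ is partitioned into subgraphs of conductance $n^{-o(1)}$, which we call *expanders*. Each node lies in at most $\ell$ of them. They are edge-disjoint, so they can all route at the same time, and each has diameter $n^{o(1)}$.

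The *home* of $v$ is an expander in which $v$ has the most edges, and these edges are its *home edges*. There are at least $\deg(v)/\ell$ of them. The *part* $P_X$ is the set of nodes whose home is $X$. Set up processors for each $P_X$ inside $X$. By Claim 2.1(2), a $z$-exchange in all parts takes $z\cdot n^{o(1)}$ rounds.

**Key Principle.** A part may be too small to store the graph, or too thinly connected to host a team. In both cases its nodes have many edges to neighbors that receive few such edges. Walks along these edges therefore thin out quickly.

**Lemma 4.1 (Draining Walks).** *Let $U\subseteq V$. Suppose that each $v\in U$ has a set $O(v)$ of at least $\gamma>0$ incident edges, regarded as arcs out of $v$. Suppose also that every node is the head of at most $\beta\le\gamma/2$ of these arcs. A walk at $v\in U$ follows a uniformly random arc of $O(v)$, and it stops on leaving $U$.*

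*If each $v\in U$ starts at most $x|O(v)|$ independent walks, where $x\le\mathrm{poly}(n)$, then w.h.p.:*

1. *all walks stop within $O(\log n)$ moves;*
2. *each arc is traversed $\tilde O(x+1)$ times;*
3. *at most $O(x\beta+\log n)$ walks stop at any one node.*

*Proof.* We show by induction that at most $x2^{1-k}$ walks use a given arc in move $k$, in expectation. This holds for $k=1$. If it holds for $k$, then at most $\beta x2^{1-k}$ walks arrive at a given node in move $k$, in expectation. Each continues along a given arc with probability at most $1/\gamma$, and $\beta/\gamma\le1/2$.

The first part follows from Markov's inequality. The number of walks using a given arc in a given move is a sum of independent indicators of mean at most $x$. The number stopping at a given node is such a sum with mean at most $2x\beta$. Chernoff bounds give the other two parts. ∎

Nodes record how each walk passed through them. One word can then be sent along all the walks, in either direction, in $\tilde O(x+1)$ rounds.

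### 4.3 Simulating a Lookup

**Lemma 4.2 (Lookup in CONGEST).** *Under (2), a lookup can be simulated w.h.p. in $(m/\Lambda+m/(g\delta))\cdot n^{o(1)}$ rounds.*

*Proof.* Call a part *large* if it has at least $g$ nodes. There are at most $n/g$ large parts, and each has at least $g\delta/2$ processors. We will copy the whole table into every large part.

Let $\Lambda'=\min\{\Lambda,g\delta/2\}$. Every cut with at least $g$ nodes on each side has at least $\Lambda'$ edges. Indeed, if one side has fewer than $\delta/2$ nodes, then each of its nodes has more than $\delta/2$ neighbors on the other side.

**Ports and Links.** Let $U$ be the union of the parts that are not large, and let $O(v)$ be the home edges of $v$. We can take $\gamma=\delta/\ell$. A node receives fewer than $g$ arcs in each expander that contains it, so we can take $\beta=\ell g$. By (2), $\beta\le\gamma/2$.

Let $b=\lceil C\ln n\rceil$ for a large constant $C$. Every node $v$ starts one walk for each pair $(e,i)$, where $e$ is an edge at $v$ and $i\in[b]$. Walks that start outside $U$ have length zero. Lemma 4.1 applies with $x=b\ell$, and all walks end in large parts.

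We call the end of a walk a *port*. A node $u$ has $\tilde O(\deg(u))$ ports, and it spreads them evenly over its processors. For $e=\{u,v\}$, the two walks labeled $(e,i)$ and the edge $e$ form a *link* between two ports. One word can cross all links in $\tilde O(1)$ rounds.

**Links Preserve the Bottleneck.** Let $\mathcal P$ be a nonempty proper subfamily of the large parts. Let $f(v)$ be the probability that a walk from $v$ ends in a part of $\mathcal P$. A link of the edge $\{u,v\}$ has exactly one port in $\mathcal P$ with probability

$$f(u)(1-f(v))+f(v)(1-f(u))\ge|f(u)-f(v)|.$$

For $0\le y<1$, the set $\{v:f(v)>y\}$ contains one large part and is disjoint from another. Hence the expected number of links leaving $\mathcal P$ is at least

$$b\sum_{\{u,v\}\in E}|f(u)-f(v)|=b\int_0^1\big|\partial\{v:f(v)>y\}\big|\,dy\ \ge\ b\Lambda'.$$

Form a weighted graph on the large parts, where the weight of a pair is the expected number of links between them. If there are at least two large parts, its minimum cut has weight $\omega\ge b\Lambda'$.

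Now give each link a uniformly random *class* in $[K]$, where $K\le\Lambda'$. Different links are independent, both in their ports and in their classes. So a given class misses a cut of weight at least $\alpha\omega$ with probability at most $e^{-\alpha\omega/K}\le e^{-\alpha b}$. By Claim 2.3, the probability that some class misses some cut is at most

$$K\sum_{\alpha\ge1}n^{2(\alpha+1)}e^{-\alpha b}=n^{-\Omega(C)}.$$

Thus, w.h.p., the links of every class connect all large parts.

**Building the Overlays.** Let $K\le g\delta/2$ and assign classes as above. In every large part, processor $q$ creates a *root* for class $q$, for each $q\in[K]$. By Lemma 2.5, the root and the ports of class $q$ in that part can be arranged in a binary tree of depth $O(\log n)$.

Let $H_q$ consist of these trees and the links of class $q$. It has maximum degree at most four. Each processor holds $\tilde O(1)$ vertices of all the overlays together, so one round in all overlays takes $n^{o(1)}$ rounds. If $H_q$ is connected, its diameter is $O((n/g)\log n)$.

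To test connectivity, elect one large part, and run BFS to that depth in every $H_q$ from the root in this part. Then check over a BFS tree of $G$ that all roots were reached. The test takes $(n/g)\cdot n^{o(1)}$ rounds.

Try the powers of two $K\le g\delta/2$ in decreasing order, and keep the first that passes. W.h.p. $K\ge\Lambda'/2$. We also have

$$n/g\le 2m/(g\delta)\le m/K.\tag{3}$$

**Copying the Table.** There are at most $2m+na^3\le4m$ records. Each node spreads its records evenly over its walks. A walk carries $O(1+a^3/\delta)$ of them, which is $O(m/K)$ by (3) and $a^3\le n\delta/g$.

Each record then chooses a random class, so that every class has $\tilde O(m/K)$ records w.h.p. One $\tilde O(m/K)$-exchange moves each record from its port to the root of its class in the same part. The records of class $q$ are then broadcast on the BFS tree of $H_q$ by pipelining, in $\tilde O(m/K+n/g)$ overlay rounds. Now every large part holds the entire table, with $\tilde O(m/K)$ records per processor.

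**Answering Queries.** Each node spreads its at most $m/g$ queries over its at least $\delta$ walks. By (3), each processor receives $\tilde O(m/K)$ queries. Lemma 2.5 answers them within each large part, and the answers return along the walks.

The total is $(m/K)\cdot n^{o(1)}\le(m/\Lambda')\cdot n^{o(1)}$ rounds. ∎

### 4.4 Simulating the Play

**Lemma 4.3 (Play in CONGEST).** *Assume (2), and let each node choose its color uniformly and independently. A play of length $t\ge a$ can be simulated w.h.p. in $t\,(1+a^3/\delta)\cdot n^{o(1)}$ rounds.*

*Proof.* For a node $u$ of an expander $X$, let $e_X(u)$ be the number of edges of $X$ that join $u$ to $P_X$. Let $h=\delta/(4\ell^2g)$. For $v\in P_X$, call the home edge from $v$ to $u$ *thick* if $e_X(u)>h$, and *thin* otherwise. Call $v$ a *captain* if at least half of its home edges are thick. These notions do not depend on the colors, and they are computed in $O(1)$ rounds.

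**Teams.** A captain has at least $\delta/(2\ell)$ neighbors across thick home edges. By (2), w.h.p. at least $\delta/(4\ell g)$ of them have each color. For every color, the captain picks one such neighbor uniformly at random. These $g$ nodes form its *team*, and each runs the cell of its own color. In $O(a)$ rounds the captain tells each member the addresses of the members in its row and column.

Fix the colors. A node $u$ can be picked by at most $e_X(u)$ captains of $P_X$. Each picks it independently, with probability at most $4\ell g/\delta$. Moreover, $u$ can be picked by them only if $e_X(u)\,g/\delta>1/(4\ell^2)$. So, w.h.p., the number of teams of captains in $P_X$ that contain $u$ is

$$O\big(e_X(u)\,\ell g/\delta+\log n\big)=\tilde O\big(\deg_X(u)\,g/\delta\big).$$

In one round of $\mathcal A$, a cell sends and receives at most $2a$ messages. By Claim 2.1(2), all teams can therefore run one round in $(1+a^3/\delta)\cdot n^{o(1)}$ rounds. A captain exchanges inputs and outputs with its members over direct edges. Thus every captain can run $\mathcal A$ for a source of its choice, and learn all outputs, in $t(1+a^3/\delta)\cdot n^{o(1)}$ rounds.

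**Delegation.** Let $U$ be the set of nodes that are not captains, and let $O(v)$ be the thin home edges of $v$. We can take $\gamma=\delta/(2\ell)$. A node receives at most $h$ thin arcs in each expander, so we can take $\beta=\ell h=\gamma/(2g)$.

Each $s\in U$ starts $g$ walks, one labeled $(s,c)$ for each cell $c$. Lemma 4.1 applies with $x=g/\gamma\le1$, and $x\beta=1/2$. Hence every walk ends at a captain, and each captain receives $O(\log n)$ walks.

A captain runs $\mathcal A$ once with itself as the source, and once with source $s$ for each walk $(s,c)$ that it received. In the latter case it returns only the output of cell $c$ along the walk, which takes $\tilde O(t)$ rounds for all walks together. As $\mathcal A$ is deterministic, the $g$ outputs that reach $s$ agree with a single execution. ∎

*Proof of Theorem 1.1.* If $\delta<\log^3n$, broadcast the whole graph in $O(m)=\tilde O(m/\delta^2)$ rounds. Otherwise set

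$$a=\left\lfloor\min\left\{(2m/n)^{1/3},\ (\delta/\log^3n)^{1/2}\right\}\right\rfloor\ge1,$$

so that (2) holds. Simulate Theorem 3.2 using Lemmas 4.2 and 4.3. The play has length $t=\tilde O(n/g)$, and we may assume $t\ge n/g\ge a$. The number of rounds is

$$\left(\frac m\Lambda+\frac m{g\delta}+\frac ng+\frac{na}\delta\right)\cdot n^{o(1)}.$$

Since $n\delta\le2m$ and $na^3\le2m$, each of the last two terms is at most $2m/(g\delta)$. By the choice of $a$, we have $m/(g\delta)=O\big((n^2m)^{1/3}/\delta+m\log^3n/\delta^2\big)$. ∎

## 5 Lower Bounds and Universal Optimality

We use edge weights to hide many bits on one side of an arbitrary cut. Disjoint connected dominating sets let each of linearly many nodes hide $\tilde\Omega(\kappa)$ bits.

**Lemma 5.1 (Lower Bound for a Cut).** *Let $1\le|S|\le n/2$. Consider a $T$-round algorithm that knows $G$ and succeeds with probability at least $2/3$ for all weights in $\{1,\dots,3n^2\}$.*

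1. *If it solves exact APSP, then $T=\Omega\big(n/(|\partial S|\log n)\big)$.*
2. *Suppose that $\kappa\ge C\log^2n$ and $|S|\ge\kappa/2$. If it solves $(3-\varepsilon)$-approximate APSP, then $T=\Omega\big(\kappa n/(|\partial S|\log^3n)\big)$.*

*Proof.* In each part we designate $y$ edges, none with both endpoints in $S$. Each has two possible weights, and correct outputs in $S$ reveal which one it has. All other weights are fixed.

Fix also the weights of the designated edges in $\partial S$, and choose the remaining ones uniformly and independently. For fixed random choices of the algorithm, the outputs in $S$ are a function of the $O(T|\partial S|\log n)$ bits that enter $S$. Success with probability $2/3$ therefore requires $O(T|\partial S|\log n)\ge y-|\partial S|-1$. Clearly $T\ge1$, so $T=\Omega\big(y/(|\partial S|\log n)\big)$.

**Exact Distances.** Take a spanning tree rooted at some $s\in S$. Designate the parent edges of the nodes outside $S$, with possible weights $1$ and $2$. Give the other tree edges weight $1$, and all remaining edges weight $2n$. The distances from $s$ are the tree distances, and these reveal every tree weight. Here $y\ge n/2$.

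**Approximate Distances.** By Claim 2.4, there is an integer $q=\Omega(\kappa/\log^2n)$ with $1\le q\le|S|$ such that $G$ has $3q$ disjoint connected dominating sets. Choose distinct nodes $s_1,\dots,s_q\in S$. At least $2q$ of the sets avoid them. Among these, let $C_1,\dots,C_q$ be the $q$ sets with the fewest nodes outside $S$. Together they contain at most half of $V\setminus S$. Let $Z$ be the rest of $V\setminus S$, so that $|Z|\ge n/4$.

Let $T_i$ be a spanning tree of $G[C_i\cup\{s_i\}]$. These trees are vertex-disjoint, and we give their edges weight $1$. For each $z\in Z$ and each $i$, designate an edge $e_{i,z}$ from $z$ to $C_i$, with possible weights $n^2$ and $3n^2$. All other edges have weight $3n^2$.

If $w(e_{i,z})=n^2$, then $d(s_i,z)\le n^2+n$. Conversely, consider a path from $s_i$ to $z$ of length less than $3n^2$. It uses only tree edges and at most two edges of weight $n^2$. Each of the latter has exactly one endpoint in $Z$, and tree edges have none. The path starts outside $Z$ and ends in $Z$, so it uses exactly one edge of weight $n^2$, as its last edge. Before that it stays in $T_i$, so this edge is $e_{i,z}$.

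Hence $w(e_{i,z})=3n^2$ implies $d(s_i,z)\ge3n^2$. For $n>3/\varepsilon$ we have $(3-\varepsilon)(n^2+n)<3n^2$, so the output of $s_i$ reveals $w(e_{i,z})$. Here $y\ge qn/4$. ∎

*Proof of Theorem 1.2.* Let $S$ be the smaller side of a cut that attains $\Lambda$, so that $|S|\ge\delta/2\ge\kappa/2$. If $\kappa\ge C\log^2n$, the second part of Lemma 5.1 gives the first term. Otherwise the first part gives $\Omega(n/(\Lambda\log n))$, which implies that term. For the second term, apply the first part to a single node of degree $\delta$. ∎

*Proof of Theorem 1.3.* We always have $\kappa\le\delta\le2m/n$, so on a robust family these three quantities agree up to a factor $n^{o(1)}$. Theorems 1.1 and 1.2 then give the displayed inequalities. If $\Lambda=O(\delta^{5/3})$, then $n/\delta^{2/3}=O(m/\Lambda)$, which proves the second statement.

For the first statement, put $\sigma=\Lambda/\delta$. The cut around the $\lceil\delta/2\rceil$ nodes of smallest degree shows that $\Lambda\le\delta\cdot2m/n$. Also $\Lambda\ge\kappa$. Hence $n^{-o(1)}\le\sigma\le\delta\cdot n^{o(1)}$, and

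$$n^{1-o(1)}/\sigma\ \le\ \mathrm{OPT}(G)\ \le\ T(G)\ \le\ n^{1+o(1)}/\sigma^{2/3}.$$

So the complexity is $n^{1-\Omega(1)}$ exactly when $\sigma\ge n^{\Omega(1)}$. ∎

**Corollary 5.2 (Rings of Cliques).** *Let $n=kh$ with $k\ge8$ and $h\ge3$, and let $1\le\rho\le k^{2/3}$ be an integer. Let $G$ be the Cayley graph of $\mathbb Z_k\times\mathbb Z_h$ with generators $(x,0)$ for $x\ne0$ and $\pm(x,1)$ for $0\le x<\rho$. Then exact APSP on $G$ has complexity $n^{1\pm o(1)}/\rho$.*

*Proof.* The degree is $\delta=k-1+2\rho\le2k$. By Theorem 1.3 it suffices to show that $\Lambda=\Theta(k\rho)$. The cut around one clique has $2k\rho$ edges.

Conversely, take any cut with at least $\delta/2$ nodes on each side. Assign each clique to the side that contains most of its nodes, breaking ties arbitrarily. Call a node *stray* if it is not on the side of its clique. If there are at least $k/8$ stray nodes, then at least $k^2/16$ edges inside cliques are cut. Otherwise both sides are assigned a clique, so some two consecutive cliques are on opposite sides. At most $k\rho/8$ of the $k\rho$ edges between them touch a stray node, and the rest are cut. ∎

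## 6 Discussion

We do not show that the term $n/\delta^{2/3}$ is optimal, so Theorem 1.3 leaves a gap when $\Lambda\gg\delta^{5/3}$. On the complete graph this term is the $n^{1/3}$ bound of [CKKLPS15], and lower bounds for that network face barriers from circuit complexity [DKO14]. It is natural to ask whether the recent subcubic sequential algorithm for APSP [AV26] can reduce the term at every degree.

The formula $m/\Lambda$ needs a connectivity assumption. Two equal cliques that share one node have $m/\Lambda=\Theta(n)$, yet $\tilde O(n^{1/3})$ rounds suffice, because only the distances from the shared node must pass between them. A characterization for all networks would have to combine edge cuts with vertex cuts.

Finally, our count of the stages in Theorem 3.2 uses the symmetry of distances. We leave the directed case open.
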